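\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp error bounds for infinite GMRES\\ applied to entire matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite GMRES approximates the solutions of $A(\mu)x(\mu)=b$ for many $\mu$ from a single Krylov subspace. The convergence bound of Jarlebring and Correnty concerns the residual of a companion linearization. We bound the error of the vector $x_k(\mu)$ that their algorithm returns. We assume exact arithmetic and an entire function $A$ with $A(0)$ and $A(\mu)$ invertible; the companion operator may be unbounded. For matrix functions of order $\rho>1$ and finite type $\sigma$ we prove
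\[
\limsup_{k\to\infty}k^{2/\rho-1}\norm{x_k(\mu)-x(\mu)}^{1/k}\le e^{-1}(e\rho\sigma)^{2/\rho}|\mu|,
\]
and we show that $2\times2$ problems attain equality. The iterates therefore converge superlinearly if the order is below two. Above two they can diverge while the companion residual tends to zero, but for finite order this happens only on a parameter set of Hausdorff dimension zero. For operator functions on a Hilbert space, of order at most one, the convergence factor of the error is at most that of the companion residual. This fails if any larger order is allowed.
\end{abstract}

\noindent\textbf{Key words.} infinite GMRES, parameterized linear systems, companion linearization, entire functions, superlinear convergence, spurious poles

\section{Introduction}\label{sec:intro}
Consider the family of linear systems
\begin{equation}\label{eq:problem}
A(\mu)x(\mu)=b,\qquad \mu\in\CC\setminus\{0\},
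\end{equation}
where $A(z)=\sum_{i\ge0}A_iz^i$ is an entire function whose values are bounded operators on a complex Hilbert space $\HH$, $A(0)$ is invertible and $b\ne0$. The main case is $\HH=\CC^n$. A general $\HH$ serves to identify the statements that do not depend on $n$. Transfer functions of delay equations and discretized wave problems lead to such families.

Jarlebring and Correnty \cite{JC} introduced infinite GMRES for \eqref{eq:problem} by combining GMRES \cite{SS} with the infinite Arnoldi method \cite{JMM}. The method is homogeneous in $b$ and is unchanged if \eqref{eq:problem} is multiplied by $A(0)^{-1}$. We therefore assume throughout that
\[
A_0=I,\qquad \norm b=1.
\]
On finitely supported sequences in $\HH$, with the $\ell^2$ norm, define
\begin{equation}\label{eq:B}
\BB(v_0,v_1,v_2,\dots):=\Big(-\sum_{i\ge0}i!\,A_{i+1}v_i,\ v_0,\ \tfrac12v_1,\ \tfrac13v_2,\dots\Big),
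\qquad c:=-(b,0,0,\dots).
\end{equation}
Step $k$ selects the vector $v\in\operatorname{span}\{c,\BB c,\dots,\BB^{k-1}c\}$ that minimizes the norm of the \emph{companion residual} $r_k=c-(\mu\BB-I)v$, and it returns the first block $x_k(\mu):=v_0$. This is \cite[Algorithm~1]{JC} in exact arithmetic. The tensor variant in \cite{JC} has the same iterates.

The main convergence result of \cite{JC} is the bound
\begin{equation}\label{eq:old}
\norm{r_k}\le(|\mu||\gamma_{j+1}|)^k\qquad\text{for large }k.
\end{equation}
Here $|\gamma_1|\ge|\gamma_2|\ge\cdots$ are the moduli of the reciprocal eigenvalues of the nonlinear eigenvalue problem $A(\lambda)u=0$, and the first $j$ of these eigenvalues are semisimple outliers. The bound is derived for a fixed truncation of $\BB$, whereas the algorithm uses more blocks at every step. Moreover, it does not estimate $x_k(\mu)-x(\mu)$. The usual passage from residual to error needs a bounded inverse of $\mu\BB-I$, and hence a bounded first row in \eqref{eq:B}. This forces $A$ to be of exponential type at most one, which already fails for the absorbing boundary problem in \cite{JC}. For exponential type one can restore boundedness by rescaling $\mu$, at the price of changing the iterates. For faster growth no rescaling does so.

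We prove bounds for the error of the unmodified algorithm and determine how fast $A$ may grow. For $\rho>0$ let
\[
\sigma_\rho(A):=\limsup_{t\to\infty}t^{-\rho}\log\max_{|z|=t}\norm{A(z)}.
\]
The order of $A$ is the infimum of the $\rho$ with $\sigma_\rho(A)<\infty$. For parameters $\mu$ at which $A(\mu)$ is invertible, our results are the following.

\begin{enumerate}
\item If $\HH=\CC^n$, $\rho>1$ and $\sigma=\sigma_\rho(A)<\infty$, then
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}k^{2/\rho-1}\norm{x_k(\mu)-x(\mu)}^{1/k}\le\frac{(e\rho\sigma)^{2/\rho}}{e}\,|\mu|
\end{equation}
(Theorem~\ref{thm:rate}). For all $\rho>1$ and $\sigma>0$ there is a $2\times2$ problem with equality for a dense set of $\mu$ (Theorem~\ref{thm:sharp}). For order below two, the error is thus eventually smaller than the right-hand side of \eqref{eq:old} for every $j$, with no assumption on multiplicities. For $\rho=2$ the worst-case convergence factor is exactly $2\sigma|\mu|$. For order above two the iterates can diverge.
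\item If $\HH=\CC^n$ and $A$ has any finite order, the iterates converge superlinearly for all $\mu$ outside a set of Hausdorff dimension zero (Theorem~\ref{thm:ae}).
\item If $\HH$ is arbitrary and $A$ has order at most one, the convergence factor of the error is at most that of $r_k$ (Theorem~\ref{thm:one}). In the component of the resolvent set that contains the origin, it is bounded in terms of a Green function, which refines the factor in \eqref{eq:old}. Order one cannot be replaced by a larger order (Theorem~\ref{thm:shift}).
\end{enumerate}

Later work on infinite GMRES uses a different linearization. Correnty, Jarlebring and Soodhalter \cite{CJS} allow inexact solves and bound the residual of the linearized system. Liu, Roman and Shao \cite{LRS} use the method in contour integral eigensolvers. Gao and Jiang \cite{GJ} exploit the Toeplitz structure of the Krylov vectors and prove a lower bound for the residual. When $\BB$ is bounded, general operator theory applies. It gives Green function rates \cite{Nev}, and superlinear convergence for compact operators \cite{Moret,Blechta}. We are not aware of earlier error bounds that cover an unbounded $\BB$.

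Our analysis treats $x_k(\mu)$ as the value of a rational approximant, related to the least-squares Pad\'e approximants of \cite{BNPP}. Pad\'e approximants of entire functions can diverge because of spurious poles \cite{Wallin,Lub83}, although they converge in capacity \cite{Pom}. Our examples adapt the blockwise constructions of that theory, and our use of Cartan's lemma also comes from there. Convergence at \emph{every} admissible $\mu$ rests on an additional estimate, Lemma~\ref{lem:deflate}. It uses the optimality of GMRES to limit how close spurious poles can come to $\mu$.

Sections~\ref{sec:lin} and~\ref{sec:alg} describe the algorithm in terms of Laurent series and prove this estimate. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:ex} the applications and the extremal examples. Two proofs are deferred to the appendices.

\section{Companion linearization}\label{sec:lin}
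Let $x(z)=A(z)^{-1}b$, and write $x(z)=\sum_{l\ge0}\xi_lz^l$ near the origin, with $\xi_l=0$ for $l<0$. Let $\PP_k$ be the space of scalar polynomials in $1/z$ of degree at most $k$. If $g$ has at most a pole at the origin, $[g]_-$ denotes the part of its Laurent series with nonpositive powers of $z$. For a series $Y=\sum_{i\ge0}y_iz^{-i}$ put
\[
\norm Y_*:=\Big(\sum_{i\ge0}\frac{\norm{y_i}^2}{(i!)^2}\Big)^{1/2}.
\]
Since $(i+l)!\ge i!\,l!$, we have
\begin{equation}\label{eq:shiftnorm}
\norm{z^{-l}Y}_*\le\norm Y_*/l!.
\end{equation}
Part (a) of the next lemma is the counterpart for \eqref{eq:B} of the Toeplitz structure in \cite[Section~3.1]{GJ}.

\begin{lemma}\label{lem:krylov}
Let $\psi(z)=p(1/z)\in\PP_k$ and $Y=[\psi x]_-=\sum_{i=0}^ky_iz^{-i}$.
\begin{itemize}
\item[(a)] We have $p(\BB)c=-(y_i/i!)_{i\ge0}$, and hence $\norm{p(\BB)c}=\norm Y_*$. This number is positive unless $\psi=0$.
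\item[(b)] For all $z\neq0$,
\begin{equation}\label{eq:F}
\psi(z)b=A(z)Y(z)+zF(z),\qquad F(z):=-\sum_{i=0}^k\sum_{l\ge0}z^lA_{i+1+l}\,y_i.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Comparing coefficients in $Ax=b$ gives $\xi_0=b$ and $\xi_{l+1}=-\sum_iA_{i+1}\xi_{l-i}$. By induction $\BB^lc=-(\xi_{l-i}/i!)_{i\ge0}$, and the formula follows by linearity. The leading coefficient of $Y$ is that of $p$ times $b$.

(b) Near the origin, $\psi b-AY=A(\psi x-Y)=O(z)$. The Laurent series of $\psi b-AY$ converges for all $z\ne0$ and therefore contains only positive powers. These all come from $-AY$.
\end{proof}

\section{Algorithm}\label{sec:alg}
\subsection{The iterates}
The residuals available at step $k$ are the vectors $p(\BB)c$ with $\deg p\le k$ and $p(1/\mu)=1$. By Lemma~\ref{lem:krylov},
\begin{equation}\label{eq:min}
\norm{r_k}=\min\big\{\norm{[\psi x]_-}_*:\ \psi\in\PP_k,\ \psi(\mu)=1\big\}.
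\end{equation}
The minimizer is unique and $0<\norm{r_k}\le1$. From now on $\psi$ denotes the minimizer, and $Y$, $y_i$, $F$ are the associated quantities of Lemma~\ref{lem:krylov}. In particular,
\begin{equation}\label{eq:first}
\norm{y_i}\le i!\,\norm{r_k}.
\end{equation}
Given $R\ge|\mu|$, set
\[
\alpha_i:=\sum_{l\ge0}\norm{A_{i+1+l}}R^l,\qquad E_k:=\norm{r_k}+\sum_{i=0}^k\alpha_i\norm{y_i}.
\]
Then $\norm{F(z)}\le E_k$ for $|z|\le R$.

\begin{lemma}\label{lem:iterate}
We have $x_k(\mu)=Y(\mu)-y_0$ and $\norm{b-A(\mu)x_k(\mu)}\le\max\{1,|\mu|\}E_k$.
\end{lemma}

\begin{proof}
For $i\ge1$, block $i$ of $r_k$ is $v_i-\mu v_{i-1}/i=-y_i/i!$. Multiply by $i!\mu^{-i}$ and sum over $i\ge1$. The sum telescopes and gives $v_0=\sum_{i\ge1}y_i\mu^{-i}$. By \eqref{eq:F},
\[
b-A(\mu)x_k(\mu)=\mu F(\mu)+A(\mu)y_0=y_0-\mu\sum_{i=1}^k\sum_{l\ge0}\mu^lA_{i+1+l}\,y_i.\qedhere
\]
\end{proof}

The polynomial used in \cite{JC} to derive \eqref{eq:old} can be inserted in \eqref{eq:min} without any truncation. Suppose that $A$ is invertible at $\mu$ and on the circle $|z|=\omega$, and that $A^{-1}$ is meromorphic inside this circle. Let $d$ be the polynomial whose zeros are the poles inside, repeated according to their orders, with $d(\mu)=1$. For $k\ge\deg d$, take the trial function $(\mu/z)^kd(z)$. Cauchy's estimate for the Taylor coefficients of $dx$ gives
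\begin{equation}\label{eq:res}
\norm{r_k}\le e^{\omega}\max_{|z|=\omega}\norm{d(z)x(z)}\,\Big(\frac{|\mu|}{\omega}\Big)^k.
\end{equation}

\subsection{Spurious poles}
By Lemma~\ref{lem:iterate}, $x_k(\mu)$ is the value at $\mu$ of the rational function $(Y-y_0)/\psi$. Its denominator is the polynomial $q(z):=z^k\psi(z)$, of degree at most $k$. We control the zeros of $q$ near $\mu$ by removing them and comparing the result with the minimizer. Altering the zeros of an extremal polynomial is a classical device that goes back to Fej\'er. Here the point is that the cost of doing so can be expressed by $E_k$, with a constant independent of $k$.

We use the following hypothesis.
\begin{itemize}
\item[(H)] We have $0<\delta_0\le\delta$, $R=|\mu|+2\delta$ and $0<\omega\le R$. The function $A$ is invertible on the disc $|z-\mu|\le2\delta_0$ and on the circles $|z-\mu|=2\delta$ and $|z|=\omega$. On these two circles and on $|z-\mu|=2\delta_0$ we have $\norm{A^{-1}}\le M$. In $|z-\mu|<2\delta$, the function $A^{-1}$ is meromorphic, with poles $\lambda_1,\dots,\lambda_j$ repeated according to their orders.
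\end{itemize}

\begin{lemma}\label{lem:deflate}
Assume {\rm(H)} and let $K:=e^R(1+2\delta M)(2\delta/\delta_0)^j$. Then, for every $k$,
\[
\Pi(\delta):=\prod_{q(\zeta)=0}\max\Big\{1,\frac{\delta}{|\zeta-\mu|}\Big\}\le K\,\frac{E_k}{\norm{r_k}},
\]
where the zeros are counted with multiplicity.
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_m$ be the zeros of $q$ in $|z-\mu|<\delta$. Let $\Delta$ be the disc $|z-\mu|\le2\delta$ and $\Gamma$ its boundary.

Suppose first that $m\ge j$. Put
\[
\phi(z):=\prod_{l=1}^j\frac{z-\lambda_l}{\mu-\lambda_l}\ \prod_{l=1}^m\frac{\delta}{z-\zeta_l}.
\]
Then $\phi q$ is a polynomial of degree at most $k$, so $\phi\psi\in\PP_k$. Also $|\phi(\mu)|=\Pi(\delta)$, and $|\phi|\le\Phi:=(2\delta/\delta_0)^j$ on $\Gamma$. The function $V:=\phi A^{-1}F$ is meromorphic in a neighbourhood of $\Delta$ and has no pole on $\Gamma$. Let $T$ be the sum of its principal parts in $\Delta$. We claim that
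\begin{equation}\label{eq:Z}
[\phi\psi x]_-=Z:=\phi Y+zT.
\end{equation}
By \eqref{eq:F}, the identity
\begin{equation}\label{eq:Z2}
\phi\psi x-Z=z(V-T)
\end{equation}
holds both near $\Delta$ and near the origin. The function $V-T$ is analytic in $\Delta$. It is also analytic at the origin, whether or not $0\in\Delta$. The function $\phi\psi x$ has no pole in $\Delta\setminus\{0\}$, because $\phi q$ is divisible by $\prod_l(z-\lambda_l)$. By \eqref{eq:Z2}, the rational function $Z$ has no pole in $\Delta\setminus\{0\}$ either. By its definition, it has no nonzero pole outside $\Delta$ and is bounded at infinity. Hence $Z$ is a polynomial in $1/z$, and \eqref{eq:Z2} gives \eqref{eq:Z}.

We estimate the two terms of $Z$ through their expansions at infinity. The maximum principle gives $|\phi|\le\Phi$ outside $\Delta$, in particular for $|z|\ge R$. The coefficient of $z^{-l}$ in $\phi$ is therefore at most $\Phi R^l$ in modulus, and \eqref{eq:shiftnorm} yields $\norm{\phi Y}_*\le\Phi e^R\norm{r_k}$. The coefficient of $z^{-l}$ in $zT$ is
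\[
\frac1{2\pi\mathrm i}\int_\Gamma w^lV(w)\,dw,
\]
whose norm is at most $2\delta R^l\Phi ME_k$. Thus $\norm{zT}_*\le2\delta M\Phi e^RE_k$, and $\norm Z_*\le KE_k$. The function $\phi\psi/\phi(\mu)$ is admissible in \eqref{eq:min}, so $\Pi(\delta)\norm{r_k}\le\norm Z_*\le KE_k$.

If $m<j$, then $\Pi(\delta)\le(\delta/\delta_0)^j\,\Pi(\delta_0)$. The first case, with $\delta_0$ in place of $\delta$ and with no poles, gives $\Pi(\delta_0)\le e^R(1+2\delta_0M)E_k/\norm{r_k}$. The assertion follows again.
\end{proof}

\section{Convergence theory}\label{sec:conv}
Lemma~\ref{lem:deflate} leads to a second bound for $y_i$, which lacks the factorial in \eqref{eq:first} but contains $E_k$. Interpolating between the two gives an inequality that can be solved for $E_k$. The result holds at every step and does not involve the dimension.

\begin{theorem}\label{thm:ineq}
Assume {\rm(H)}, let $1\le s\le2$, and let $K$ be as in Lemma~\ref{lem:deflate}. Put
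\[
\Lambda:=\frac{|\mu|}{\omega}\Big(1+\frac{\omega+|\mu|}{\delta}\Big),\qquad
\Theta_k:=M\big(K\Lambda^k+\omega\norm{r_k}\big),\qquad
S_k:=\sum_{i=0}^k\alpha_i\,(i!)^{1/s}\,\omega^{i(1-1/s)}.
\]
Then, for every $k$,
\begin{equation}\label{eq:ineq}
\norm{b-A(\mu)x_k(\mu)}\le\max\{1,|\mu|\}\,\max\big\{2\norm{r_k},\ (2S_k)^s\,\Theta_k^{s-1}\norm{r_k}^{2-s}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
For $|z|=\omega$ and each zero $\zeta$ of $q$,
\[
\frac{|z-\zeta|}{|\mu-\zeta|}\le1+\frac{\omega+|\mu|}{|\mu-\zeta|}
\le\Big(1+\frac{\omega+|\mu|}{\delta}\Big)\max\Big\{1,\frac\delta{|\mu-\zeta|}\Big\}.
\]
Since $\psi(z)=(\mu/z)^kq(z)/q(\mu)$, Lemma~\ref{lem:deflate} gives $|\psi|\le K\Lambda^kE_k/\norm{r_k}$ on this circle. By \eqref{eq:F}, $Y=A^{-1}(\psi b-zF)$, so $\norm{Y(z)}\le\Theta_kE_k/\norm{r_k}$ there. Cauchy's estimate yields
\begin{equation}\label{eq:second}
\norm{y_i}\le\omega^i\,\Theta_kE_k/\norm{r_k}.
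\end{equation}
Raise \eqref{eq:first} to the power $1/s$ and \eqref{eq:second} to the power $1-1/s$, and multiply. The definition of $E_k$ then gives
\[
E_k\le\norm{r_k}+S_k\norm{r_k}^{2/s-1}(\Theta_kE_k)^{1-1/s}.
\]
Either $E_k\le2\norm{r_k}$, or $E_k$ is at most twice the last term. In the second case $E_k\le(2S_k)^s\Theta_k^{s-1}\norm{r_k}^{2-s}$. Now apply Lemma~\ref{lem:iterate}.
\end{proof}

For $s=1$ this is the estimate that \eqref{eq:first} alone provides. We use it with $s$ close to $1$ and with $s=2$. If the order of $A$ is less than $s'$, then $\norm{A_i}\le C(i!)^{-1/s'}$ by Cauchy's estimate. Since $(i+1+l)!\ge i!\,l!$, it follows for fixed $R$ that
\begin{equation}\label{eq:alpha}
\alpha_i\le C'(i!)^{-1/s'}.
\end{equation}

Let $\Omega$ be the component containing $0$ of the set on which $A$ is invertible. Let $g_\Omega$ be its Green function with pole at $0$, with $g_\Omega=\infty$ if $\CC\setminus\Omega$ is polar.

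\begin{theorem}\label{thm:one}
Let $\HH$ be any Hilbert space, let $A$ have order at most one, and let $A(\mu)$ be invertible. Then
\[
\limsup_{k\to\infty}\norm{x_k(\mu)-x(\mu)}^{1/k}\le\limsup_{k\to\infty}\norm{r_k}^{1/k}.
\]
If $\mu\in\Omega$, the right-hand side is at most $e^{-g_\Omega(\mu)}<1$.
\end{theorem}

\begin{proof}
Hypothesis (H) holds with $j=0$ if $\delta=\delta_0$ and $\omega$ are small. Fix these radii and put $L=\max\{1,\Lambda\}$, so that $\Theta_k=O(L^k)$. For $1<s<2$, estimate \eqref{eq:alpha} with $1<s'<s$ shows that $S_k$ is bounded. Theorem~\ref{thm:ineq} gives
\begin{equation}\label{eq:holder}
\norm{x_k(\mu)-x(\mu)}\le C_s\,L^{(s-1)k}\norm{r_k}^{2-s}\qquad\text{for all }k.
\end{equation}
Take $k$th roots, let $k\to\infty$, and then let $s\to1$.

The second assertion follows by the classical argument (cf.\ \cite{Nev}). Let $\Omega'$ be a bounded domain with smooth boundary such that $0,\mu\in\Omega'$ and $\overline{\Omega'}\subset\Omega$. For $\chi\in\PP_k$, the coefficient of $z^{-i}$ in $[\chi x]_-$ is $\frac1{2\pi\mathrm i}\int_{\partial\Omega'}\chi(z)x(z)z^{i-1}dz$. Hence $\norm{[\chi x]_-}_*\le C\max_{\partial\Omega'}|\chi|$, with $C$ independent of $k$. Let $p_k$ be the Fekete polynomials of the compact set $\{0\}\cup\{1/z:z\notin\Omega'\}$, and let $\chi_k(z)=p_k(1/z)$. Then $(|\chi_k(\mu)|/\max_{\partial\Omega'}|\chi_k|)^{1/k}\to e^{g_{\Omega'}(\mu)}$ \cite[Section~5.5]{Ransford}. So \eqref{eq:min} gives the factor $e^{-g_{\Omega'}(\mu)}$. Finally, $g_{\Omega'}(\mu)\to g_\Omega(\mu)$ as $\Omega'$ exhausts $\Omega$.
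\end{proof}

Suppose that $\Omega$ contains the disc $|z|<1/|\gamma_{j+1}|$ apart from finitely many points, and that $\mu\in\Omega$ lies in this disc. Monotonicity of the Green function then gives $e^{-g_\Omega(\mu)}\le|\mu||\gamma_{j+1}|$, so the factor in \eqref{eq:old} is valid for the error. The constants in \eqref{eq:holder} depend on $A$ only through bounds for $\norm{A(\mu)^{-1}}$ and the $\norm{A_i}$, because $\delta_0$, $\omega$ and $M$ can be obtained from Neumann series.

We come to the main theorem. For $s=2$ the factor $\norm{r_k}^{2-s}$ in \eqref{eq:ineq} disappears, and we can let the radii grow with $k$. We use two standard facts about a scalar entire function $f\not\equiv0$ of order less than $\rho'$ \cite[Chapter~8]{Titch}. It has $O(t^{\rho'})$ zeros in $|z|\le t$. It also satisfies $|f(z)|\ge\exp(-|z|^{\rho'})$ for all large $z$ outside a union of discs whose radii have a finite sum.

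\begin{theorem}\label{thm:rate}
Let $\rho>1$, let $\sigma=\sigma_\rho(A)<\infty$, and let $A(\mu)$ be invertible. Suppose that either
\begin{itemize}
\item[(a)] $\HH=\CC^n$, or
\item[(b)] $\HH$ is arbitrary, $\rho=2$, and $A^{-1}$ is meromorphic in $\CC$.
\end{itemize}
Then
\[
\limsup_{k\to\infty}k^{2/\rho-1}\norm{x_k(\mu)-x(\mu)}^{1/k}\le\frac{(e\rho\sigma)^{2/\rho}}{e}\,|\mu|.
\]
\end{theorem}

\begin{proof}
Fix $\sigma'>\sigma$, and fix $\delta_0$ such that $A$ is invertible on $|z-\mu|\le2\delta_0$.

(a) Since $\rho>1$, we can choose $a$, $a'$ and $\rho'$ with
\[
\max\{0,2/\rho-1\}<a<a'<1/\rho,\qquad \rho<\rho'<1/a'.
\]
The function $\det A$ has order at most $\rho$ and equals $1$ at the origin. For large $k$ choose $\omega\in[k^a,2k^a]$ and $\delta\in[k^{a'},2k^{a'}]$ such that the circles $|z|=\omega$ and $|z-\mu|=2\delta$ avoid its exceptional discs. By Cramer's rule, (H) holds with
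\[
\log M=O(k^{a'\rho'}),\qquad j=O(k^{a'\rho'}),\qquad R=O(k^{a'}).
\]
As $a'\rho'<1$, both $M$ and $K$ are at most $e^{o(k)}$. In \eqref{eq:res} we have $\deg d\le j\le k$, and $|d|\le(\omega/\delta_0)^j=e^{o(k)}$ on $|z|=\omega$. Therefore
\begin{equation}\label{eq:resk}
\norm{r_k}\le e^{o(k)}(|\mu|/\omega)^k.
\end{equation}
Since $\omega/\delta\to0$, the same bound holds for $\Lambda^k$, and hence for $\Theta_k$.

Put $t=(k/(\rho\sigma'))^{1/\rho}$. For large $k$ we have $t\ge\max\{2,2R\}$ and $\norm{A(z)}\le e^{k/\rho}$ on $|z|=t$. Thus $\norm{A_i}\le e^{k/\rho}t^{-i}$, and so $\alpha_i\le e^{k/\rho}t^{-i}$, for all $i$. Take $s=2$. The sequence $i!\,(\omega/t^2)^i$ is logarithmically convex, so its maximum over $0\le i\le k$ is attained at an endpoint:
\begin{equation}\label{eq:Sk}
S_k^2\le(k+1)^2e^{2k/\rho}\max\big\{1,\ k!\,(\omega/t^2)^k\big\}.
\end{equation}
Because $a>2/\rho-1$, we have $k\omega/t^2\to\infty$, so the second entry of the maximum is eventually the larger one. Inserting these bounds in \eqref{eq:ineq}, we obtain
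\[
\norm{x_k(\mu)-x(\mu)}\le e^{o(k)}\Big(\frac{|\mu|}{\omega}\Big)^ke^{2k/\rho}\,k!\Big(\frac{\omega}{t^2}\Big)^k
=e^{o(k)}\,|\mu|^k\,k!\,\Big(\frac{e\rho\sigma'}{k}\Big)^{2k/\rho}.
\]
Apply Stirling's formula and let $\sigma'\to\sigma$.

(b) Fix $\omega>e/(2\sigma')$ and $\delta>\max\{\omega,\delta_0\}$ such that the two circles contain no pole. Then (H) holds with constants independent of $k$. By \eqref{eq:res}, both $\norm{r_k}$ and $\Theta_k$ are $O(\Lambda^k)$. Estimate \eqref{eq:Sk} remains valid, and $k!\,(\omega/t^2)^k=k!\,(2\sigma'\omega/k)^k\ge1$. Hence $S_k^2\le e^{o(k)}(2\sigma'\omega)^k$, and \eqref{eq:ineq} gives
\[
\limsup_{k\to\infty}\norm{x_k(\mu)-x(\mu)}^{1/k}\le2\sigma'|\mu|\Big(1+\frac{\omega+|\mu|}{\delta}\Big).
\]
Let $\delta\to\infty$ and then $\sigma'\to\sigma$.
\end{proof}

For $\rho>2$ this bound does not imply convergence, and Section~\ref{sec:two} shows that convergence can fail. The parameters at which it fails form a very small set.

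\begin{theorem}\label{thm:ae}
Let $\HH=\CC^n$, and let $A$ have order at most $\rho$, where $1<\rho<\infty$. For all $\mu$ outside a set of Hausdorff dimension zero,
\[
\limsup_{k\to\infty}\frac{\log\norm{x_k(\mu)-x(\mu)}}{k\log k}\le-\frac1{\rho^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ae}. We do not claim that the exponent $1/\rho^2$ is optimal.

\section{Examples}\label{sec:ex}
\subsection{Time-delay and Helmholtz problems}
The three test problems of \cite{JC} are built from polynomials, exponentials and trigonometric functions, and they have order one. In the absorbing boundary problem, one coefficient is $\cos((1+5\mu)/2)$. Its derivatives at the origin grow like $(5/2)^i$, so $\BB$ is unbounded. The same is true of a delay system with delay greater than one.

Theorem~\ref{thm:one} applies to all these problems without rescaling. Theorem~\ref{thm:rate} applies with every $\rho>1$ and gives
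\[
\norm{x_k(\mu)-x(\mu)}\le k^{-(1-o(1))k}
\]
at every $\mu$ that is not an eigenvalue. The $o(1)$ term depends on the problem, and in particular on $n$, whereas the constants in \eqref{eq:holder} do not involve $n$.

\subsection{A two-by-two system}\label{sec:two}
For an entire function $f=\sum_{m\ge1}f_mz^m$, consider
\begin{equation}\label{eq:two}
A(z)=\begin{bmatrix}1&0\\-f(z)&1\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\end{bmatrix},\qquad
x(z)=\begin{bmatrix}1\\f(z)\end{bmatrix}.
\end{equation}
Neither $A$ nor any of its Taylor truncations has an eigenvalue. By \eqref{eq:res}, $\norm{r_k}^{1/k}\to0$ for every $\mu$.

\begin{theorem}\label{thm:sharp}
Let $\rho>1$ and $0<\sigma<\infty$. There is a function $f$ such that \eqref{eq:two} satisfies $\sigma_\rho(A)=\sigma$, and equality holds in \eqref{eq:main} for all $\mu$ in a dense $G_\delta$ subset of $\CC\setminus\{0\}$. On this set the iterates are unbounded if $\rho>2$, and also if $\rho=2$ and $|\mu|>1/(2\sigma)$.
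\end{theorem}

\begin{proof}
Let $a_m=(e\rho\sigma/m)^{m/\rho}$. The sequence $\log a_m$ is concave, $a_{m+1}/a_m\to0$, and $(m!\,a_m)^{1/m}\to\infty$. Take nonzero points $\zeta_1,\zeta_2,\dots$ such that every tail of the sequence is dense in $\CC$. We choose integers $0=k_0<k_1<\cdots$ inductively and set
\[
f_m=a_{k_\nu}\zeta_\nu^{\,k_\nu-m}\qquad(k_{\nu-1}<m\le k_\nu).
\]
If $k_\nu$ is large, then $|f_m|\le a_m$ at $m=k_{\nu-1}+1$. Equality holds at $m=k_\nu$, and concavity gives $|f_m|\le a_m$ in between. Thus $\limsup m|f_m|^{\rho/m}=e\rho\sigma$. By the coefficient formula for the type, $\sigma_\rho(A)=\sigma$.

Consider stage $\nu$, and write $D=k_{\nu-1}$, $\zeta=\zeta_\nu$ and $k=k_\nu$. The constants $C$ below, and the meaning of ``large $k$'', depend on $\zeta$ and the earlier stages, but not on the later ones. Put
\[
\varepsilon=a_k\zeta^k,\qquad
\eta=\frac{k^{D+2}}{k!\,a_k},\qquad
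P(z)=\sum_{m=0}^D(f_m-\varepsilon\zeta^{-m})z^m,
\]
where $f_0=0$. As $k\to\infty$, the coefficients of $P$ stay bounded and $\eta^{1/k}\to0$. Moreover,
\begin{equation}\label{eq:fake}
f(z)=P(z)+\frac{\varepsilon}{1-z/\zeta}+O(z^{k+1}).
\end{equation}
Let $\mu$ belong to the annulus $U_\nu=\{\mu:\eta<|1-\mu/\zeta|<2\eta\}$. For large $k$ we have $\frac12\le|\mu/\zeta|^m\le2$ for $0\le m\le k$, and
\begin{equation}\label{eq:true}
|f(\mu)-P(\mu)|\le2(k+1)|\varepsilon|+\sum_{m>k}a_m|\mu|^m\le Ck|\varepsilon|.
\end{equation}

We first bound the companion residual. For the trial function $\chi=(\mu/z)^k(1-z/\zeta)/(1-\mu/\zeta)$, equation \eqref{eq:fake} gives
\[
[\chi x]_-=\frac{(\mu/z)^k}{1-\mu/\zeta}\begin{bmatrix}1-z/\zeta\\(1-z/\zeta)P(z)+\varepsilon\end{bmatrix}.
\]
Only powers $z^{-i}$ with $i\ge k-D-1$ occur, so
\[
\norm{r_k}\le\frac{C|\mu|^kk^{D+1}}{\eta\,k!}\le\frac{C|\varepsilon|}{k}.
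\]

For the minimizer write $Y=(\psi,Q)^T$, where $Q=[\psi f]_-$, and let
\[
W=(1-z/\zeta)(Q-P\psi)-\varepsilon\psi.
\]
By \eqref{eq:fake}, $W=O(z)$ at the origin, so this Laurent polynomial contains only positive powers. Those powers have exponents at most $D+1$ and involve only $y_0,\dots,y_D$. By \eqref{eq:first}, $|W(\mu)|\le C\norm{r_k}\le|\varepsilon|/2$ for large $k$. Since $\psi(\mu)=1$,
\[
|Q(\mu)-P(\mu)|=\frac{|\varepsilon+W(\mu)|}{|1-\mu/\zeta|}\ge\frac{|\varepsilon|}{4\eta}.
\]
By Lemma~\ref{lem:iterate}, the second component of $x_k(\mu)$ differs from $Q(\mu)$ by at most $\norm{r_k}$. Together with \eqref{eq:true} and $k\eta\to0$, this gives, for large $k$,
\begin{equation}\label{eq:lower}
\norm{x_k(\mu)-x(\mu)}\ge\frac{|\varepsilon|}{8\eta}\ge\frac{|\mu|^k\,k!\,a_k^2}{16\,k^{D+2}}\qquad(\mu\in U_\nu).
\end{equation}

Choose $k_\nu$ so large that all the above holds, that $(16k^{D+2})^{1/k}\le1+1/\nu$, and that $\eta|\zeta|\le1/\nu$. Each set $\bigcup_{\nu\ge N}U_\nu$ is then open and dense. By Baire's theorem, the points that lie in infinitely many $U_\nu$ form a dense $G_\delta$ set. At these points, \eqref{eq:lower} and $k!\ge(k/e)^k$ give the reverse of inequality \eqref{eq:main}.
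\end{proof}

In particular, for a general analytic $A$, a bound such as \eqref{eq:old} does not imply that the iterates converge.

\subsection{A weighted shift}
For operator functions, the threshold for the validity of Theorem~\ref{thm:one} is order one.

\begin{theorem}\label{thm:shift}
For every $\rho>1$ there are an entire operator function $A$ on $\ell^2\oplus\CC$ of order at most $\rho$, a unit vector $b$, and $\mu\in(0,1/3)$ with the following properties. We have $A(0)=I$, the operator $A(z)$ is invertible for $|z|<1/3$, and the sequence $x_k(\mu)$ is unbounded.
\end{theorem}

In this example \eqref{eq:res} gives $\limsup\norm{r_k}^{1/k}\le3\mu<1$. The construction replaces the simple pole in \eqref{eq:fake} by a pole of high order. It is carried out in Appendix~\ref{app:shift}.

\section{Conclusion and outlook}
For entire matrix functions of given order $\rho>1$ and given positive finite type, \eqref{eq:main} is the exact worst-case rate for the error of infinite GMRES. It is the same in every dimension $n\ge2$. Order two separates guaranteed convergence from possible divergence. For general operator functions, the corresponding threshold for convergence in $\Omega$ is order one.

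We have treated the inner product of \cite{JC} in exact arithmetic. The low-rank variant of \cite{JC} and the linearization of \cite{CJS,GJ} minimize other norms and are not covered. It also remains to find the optimal exponent in Theorem~\ref{thm:ae}, and the exact constant in the worst-case rate for order one.

\appendix
\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}
We use Cartan's lemma in the following form \cite{Lub97}. If $p$ is monic of degree $m\geq1$ and $h,\beta>0$, then $\{t:|p(t)|\le h^m\}$ can be covered by discs whose diameters $d_l$ satisfy $\sum d_l^\beta\le e(4h)^\beta$.

Let $p\neq0$ have degree at most $k$ and zeros $t_l$, and let $|t|\le1$ and $|t'|\le1$. If $|t_l|>2$, then $|t-t_l|\ge|t'-t_l|/3$. Otherwise $|t'-t_l|\le3$. Hence
\[
|p(t)|\ge3^{-k}\max_{|t'|=1}|p(t')|\prod_{|t_l|\le2}|t-t_l|.
\]
It follows that, for $h\le1$ and every $\beta>0$, the set
\begin{equation}\label{eq:cartan}
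\Big\{|t|\le1:\ |p(t)|<(h/3)^k\max_{|t'|=1}|p(t')|\Big\}
\end{equation}
has a cover with $\sum d_l^\beta\le e(4h)^\beta$.

Fix $\omega_0\in(0,1]$ such that $A$ is invertible on $|z|\le\omega_0$. Define the following quantities, which do not depend on $\mu$:
\[
\kappa_k(z)=\max\big\{|\chi(z)|:\ \chi\in\PP_k,\ \norm{[\chi x]_-}_*=1\big\},\qquad
N_k=\max_{|z|=\omega_0}\kappa_k(z).
\]
Both are nondecreasing in $k$ and at least $1$. Let $\chi_k$ be a normalized function that attains $N_k$, so that $\kappa_k\ge|\chi_k|$ everywhere. The coefficient of $z^{-i}$ in $[\chi_kx]_-$ has norm at most $i!$. Identity \eqref{eq:F}, applied to $\chi_k$, therefore gives $N_k\le C(k+1)\,k!\,\omega_0^{-k}\le k^{2k}$ for large $k$. By \eqref{eq:min}, $\norm{r_k}=1/\kappa_k(\mu)$. Hence the minimizer satisfies
\[
\max_{|z|=\omega_0}|\psi(z)|\le N_k/\kappa_k(\mu).
\]

Fix $\varepsilon>0$. For large $J=2^\nu$, divide the indices $J\le k<2J$ into classes according to the integer part of $\log N_k/(\varepsilon J\log J)$. There are at most $8/\varepsilon+1$ classes. For the smallest index $k'$ of each class, regard $\chi_{k'}$ as a polynomial in $t=\omega_0/z$, and form the set \eqref{eq:cartan} with degree bound $k'$ and $h=J^{-\varepsilon}$. Let $X_\nu$ be the union of these sets. If $|\mu|>\omega_0$ and $\omega_0/\mu\notin X_\nu$, then every $k$ in the class of $k'$ satisfies
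\[
\frac{N_k}{\kappa_k(\mu)}\le J^{\varepsilon J}\frac{N_{k'}}{|\chi_{k'}(\mu)|}
\le J^{\varepsilon J}(3J^\varepsilon)^{k'}\le(3k^{2\varepsilon})^k.
\]
For every $\beta>0$, the set $X_\nu$ has a cover with $\sum d_l^\beta=O(2^{-\nu\varepsilon\beta})$, which is summable in $\nu$. The points that lie in infinitely many $X_\nu$ therefore form a set of Hausdorff dimension zero, and so do the corresponding values of $\mu$. Take the union of these sets along sequences $\varepsilon\to0$ and $\omega_0\to0$, and add the eigenvalues of $A$. The result still has dimension zero.

Let $\mu\neq0$ lie outside this set, and pick $\omega_0<|\mu|$ from the sequence. Then $\max_{|z|=\omega_0}|\psi|\le k^{o(k)}$, and Cauchy's estimate for $\psi x$ gives $\max_i\norm{y_i}\le k^{o(k)}$. Let $s>\rho$. Combining this with \eqref{eq:first} gives $\norm{y_i}\le k^{o(k)}(i!\,\norm{r_k})^{1/s}$. With $R=|\mu|$, the series $\sum\alpha_i(i!)^{1/s}$ converges by \eqref{eq:alpha}. Hence $E_k\le k^{o(k)}\norm{r_k}^{1/s}$.

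Since $\sigma_s(A)=0$, estimate \eqref{eq:resk} applies with $s$ in place of $\rho$. It yields $\norm{r_k}\le k^{-ak+o(k)}$ for $a<1/s$ arbitrarily close to $1/s$. By Lemma~\ref{lem:iterate}, the upper limit in the theorem is at most $-a/s$. Let $a\to1/s$ and then $s\to\rho$. \qed

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}
Let $f$ be entire with $f(0)=0$, and let $1=\beta_0\ge\beta_1\ge\dots\ge0$. Define $A$ and $b$ by the following equations for $(u,w)\in\ell^2\oplus\CC$, where $0/0:=0$:
\[
u_0=1,\qquad
(1-2z)u_l-z\frac{\beta_l}{\beta_{l-1}}u_{l-1}=0\quad(l\ge1),\qquad
w-f(z)u_0=0.
\]
The operator $A(z)$ is block triangular. Its diagonal blocks are $1$, $(1-2z)I-zG$ and $1$, where $G$ is a weighted shift with $\norm G\le1$. It is therefore invertible for $|z|<1/3$. In the variable $t=1/z$ the solution is $u_l=\beta_l(t-2)^{-l}$, $w=f$, and $[\,\cdot\,]_-$ is the polynomial part at $t=\infty$. Fix
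\[
1<\lambda<\rho,\qquad 0<a<1-\lambda/\rho,\qquad 1<\kappa<2^a,\qquad t_0=2+\kappa,\qquad \mu=1/t_0.
\]

\emph{One stage of the construction.} Suppose we are given a polynomial $P$ in $z$, of degree at most $D$ and without constant term, positive weights $\beta_0,\dots,\beta_{N'}$, and a number $0<\beta\le\beta_{N'}$. The asymptotic statements below refer to $N\to\infty$ with these data fixed. Let $m$ be the least integer with $m!\ge2^{\lambda N}$. Then $m=O(N/\log N)$ and $m!=2^{(\lambda+o(1))N}$. Put $k=m+N-1$ and
\[
\Psi=2^{aN}t^{-m}(t-2)^{-N}=h+\hat h,
\]
where $h$ and $\hat h$ are the principal parts at $t=0$ and $t=2$. Thus $h=\sum_{i=1}^mh_iz^i$. Take $f=P+h$, $\beta_l=\beta$ for $N'<l\le N$, and $\beta_l=0$ for $l>N$. We claim that
\begin{equation}\label{eq:stage}
\max_i\,(i!)^{1/\rho}|h_i|\to0\qquad\text{and}\qquad\norm{x_k(\mu)-x(\mu)}\to\infty.
\end{equation}

Let $\varepsilon=1/\log N$, so that $\varepsilon^{-m}=2^{o(N)}$. On $|t|=2\varepsilon$ we have $|\Psi|\le2^{(a-1+o(1))N}$. By Cauchy's estimate, a bound of the same form holds for all $|h_i|$, and for $|\hat h|$ on $|t|\le\varepsilon$. Since $a-1+\lambda/\rho<0$, the first part of \eqref{eq:stage} follows.

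Next we bound $\norm{r_k}$. Since $\Psi=O(t^{-k-1})$ at infinity,
\begin{equation}\label{eq:swap}
[\chi h]_-=-[\chi\hat h]_-\qquad\text{for all }\chi\in\PP_k.
\end{equation}
Take $\chi=t^{m-1}(t-2)^N$. The nonzero components of $[\chi x]_-$ are $\beta_lt^{m-1}(t-2)^{N-l}$ for $0\le l\le N$, and $\chi P-\chi\hat h$. These $N+2$ polynomials are divisible by $t^{m'}$, where $m'=m-1-D$, and they are bounded by $2^{(1+o(1))N}$ on $|t|=\varepsilon$. Therefore
\[
\norm{[\chi x]_-}_*\le2^{(1+o(1))N}\sum_{i\ge m'}\frac{\varepsilon^{-i}}{i!}
\le2^{(1+o(1))N}\,\frac{\varepsilon^{-m'}e^{1/\varepsilon}}{m'!}=2^{(1-\lambda+o(1))N}.
\]
Dividing by the value of $\chi$ at $t_0$ gives
\begin{equation}\label{eq:resB}
\norm{r_k}\le2^{(1-\lambda+o(1))N}\kappa^{-N}.
\end{equation}

Write the minimizer as $\psi=\sum_l\pi_l(t-2)^l$, and let $Q_l=[\psi\,(t-2)^{-l}]_-$. The value of $\beta_lQ_l$ at $t=0$ is a component of $y_0$, and $Q_l=\pi_l+(t-2)Q_{l+1}$. Hence $|\pi_l|\le3\norm{r_k}/\beta$ for $l<N$.

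Let $T$ be the principal part of $\psi\hat h$ at $t=2$. It is also the principal part of $\Psi\sum_{l<N}\pi_l(t-2)^l$ at that point. On the circle $|t-2|=1$ we have $|\Psi|\le2^{aN}$. Cauchy's integral over this circle gives
\[
|T(t_0)|\le\frac{3N\,2^{aN}}{\beta(\kappa-1)}\norm{r_k}.
\]
By \eqref{eq:swap}, $[\psi h]_-=T-\psi\hat h=\psi h-\psi\Psi+T$. The difference $\psi P-[\psi P]_-$ involves only the coefficients of $t^0,\dots,t^{D-1}$ in $\psi$. These are components of $y_0,\dots,y_{D-1}$, because $u_0=1$, so they are $O(\norm{r_k})$. As $\psi=1$ at $t_0$, Lemma~\ref{lem:iterate} shows that the last component of $x_k(\mu)-x(\mu)$ equals
\[
-\Psi(t_0)+O\big(N2^{aN}\norm{r_k}\big).
\]
Here $\Psi(t_0)=2^{(a+o(1))N}\kappa^{-N}\to\infty$. The remainder is exponentially smaller, by \eqref{eq:resB} and $\lambda>1$. This proves \eqref{eq:stage}.

\emph{Iteration.} Measure the data by the norm $\sup_l|\beta_l|+\sup_i(i!)^{1/\rho}|f_i|$. Since $\kappa>1$, the solution $x(\mu)$ depends continuously on the data. So does $x_k(\mu)$ for fixed $k$, because it is determined by a least squares problem of full rank that involves only $\beta_0,\dots,\beta_k$ and $f_1,\dots,f_k$.

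Start from $P=0$ and $N'=0$, and repeat the stage above, each time taking the previous $f$ and $N$ as the new $P$ and $N'$. At stage $\nu$, first choose $\beta$ small and then $N$ large. By \eqref{eq:stage}, we can make the error at some index $k_\nu>k_{\nu-1}$ exceed $\nu+1$ while changing the data by an arbitrarily small amount. Choose these amounts to be summable, and so small that all stages after $\nu$ together change the error at $k_\nu$ by less than $1$. The limit data consist of nonincreasing positive weights and a function with $|f_i|\le C(i!)^{-1/\rho}$. The resulting $A$ has order at most $\rho$, and $\norm{x_{k_\nu}(\mu)-x(\mu)}>\nu$ for every $\nu$. \qed

\end{document}
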